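# How Large Is Uniformly Bounded Regret in Dynamic Fair Allocation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner divides $T$ resources among $n$ agents with linear utilities. The resources arrive one at a time, and their types are drawn independently from a known finite distribution. Balseiro and Xia (2022) showed that the regret against the hindsight optimum can be bounded by a constant that depends on the distribution but not on $T$. We determine how large this constant must be as $T\to\infty$. Suppose that every type that has to be shared arrives with probability at least $\delta$ per agent sharing it, where $\delta$ is at most $1/(6n)$ and below an absolute constant. Let $D=1/(n\delta)$. Under the egalitarian welfare, the worst-case optimal regret is $\Theta(D\log n)$ for utilities in $\{0,1\}$ and $\Theta(D\sqrt{\log n})$ for utilities in $[1/2,1]$. For utilities in $\{0\}\cup[1/2,1]$ it is of order $2^{n/2}D$, up to a factor $n$. For utilities in $\{0,1\}$ and each Hölder mean with exponent $q\in(-\infty,1)$, it is $\Theta((1-q)nD^2\log n/T)$. All implied constants are absolute, and nondegeneracy is not assumed. The lower bounds also refute the extension of bounded regret to rare types stated by Balseiro and Xia.

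## 1. Introduction

A food bank must pass each donation to a pantry before it knows what will be donated next. It may serve hundreds of pantries, each of which can use only some of the donations. When one pantry falls behind, help may have to reach it through a long chain of substitutions. A guarantee for such a system is informative only if we know how it scales with the number of recipients.

Balseiro and Xia (2022) study this problem with known IID arrivals and Hölder-mean welfare. They obtain regret bounded in the horizon $T$, using a static policy for the smooth means and a re-solving policy, $\mathsf{BIRT}$, for the egalitarian welfare. Their egalitarian constant involves the numbers of agents and types, the smallest type probability, and the inverses of submatrices of a linear program. Their analysis does not say which of these dependencies every policy must incur.

**Contributions.** We answer this question for long horizons, in terms of the number of agents $n$ and a *thickness* $\delta$. Thickness is a lower bound on the probability of a shared type divided by the number of agents who share it (Definition 1). Table 1 gives the largest optimal regret over $\delta$-thick distributions, with $T\to\infty$ for each fixed distribution.

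| Welfare | Utilities | Worst-case optimal regret |
|---|---|---|
| egalitarian | $[1/2,1]$ | $\Theta(D\sqrt{\log n})$ |
| egalitarian | $\{0,1\}$ | $\Theta(D\log n)$ |
| egalitarian | $\{0\}\cup[1/2,1]$ | $\Omega(2^{n/2}D)$ and $O(n2^{n/2}D)$ |
| $q\in(-\infty,1)$ | $\{0,1\}$ | $\Theta((1-q)nD^2\log n/T)$ |

*Table 1. Here $D=1/(n\delta)$ and $\delta\le\min\{\delta_0,1/(6n)\}$ for an absolute constant $\delta_0$.*

The three logarithmic rates have a common cause. An imbalance between two adjacent groups of agents can no longer be repaired once the remaining time is short relative to the size of the groups. Each of about $\log n$ group sizes leaves an error of order $D$ in an agent's utility. The three settings measure, respectively, the typical size, the maximum over agents, and the variance of the accumulated error. These rates are attained on *every* sharing network that is a tree of maximum degree three.

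The exponential lower bound needs only the utilities $0$, $1/2$ and $1$, and $2n-1$ types of comparable probability. The constant of Balseiro and Xia therefore cannot be replaced by a polynomial in the size of the instance. We also show that, contrary to the remark after their Theorem 2, a type of probability of order $T^{-1/2+\gamma}$, $\gamma\in(0,1/2)$, can force regret of order $T^{1/2-\gamma}$.

### 1.1. Related work

**Fair allocation.** Our model is that of Balseiro and Xia (2022). Yang et al. (2026) obtain polylogarithmic cumulative regret for $q\in(-\infty,1)$ without knowing the distribution. Both papers concentrate on the dependence on $T$.

**Dynamic resource allocation.** Bounded regret with finitely many types is known for the multi-secretary problem (Arlotto and Gurvich 2019) and for network revenue management (Bumpensanti and Wang 2020, Vera and Banerjee 2021). An example of Kleinberg, reported as Lemma 1 by Arlotto and Gurvich, shows that the constant can be inversely proportional to the smallest type probability. Our two-agent instance is its counterpart. Asadpour et al. (2020) and Xu et al. (2020) bound lost sales in long chains and other sparse networks independently of the horizon. To our knowledge, the sharp rates in Table 1 are new.

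**Graphical balanced allocation.** In this model, random edges of a graph are assigned to one of their endpoints (Peres et al. 2015). On connected regular graphs of bounded degree, Bansal and Feldheim (2022) keep the load gap polylogarithmic in $n$, and a gap of order $\log n$ is unavoidable. Okechukwu (2026) sharpens their bounds and asks whether a logarithmic gap is attainable on the cycle. Our upper bound concerns divisible resources at a single known horizon, so it does not settle that question. The logarithm in Theorem 1(a) is of the kind familiar from this literature. Those in Theorem 1(b) and (c) reflect the error of a typical agent, and cannot be obtained by finding one unlucky agent.

### 1.2. Notation

We write $[n]=\{1,\dots,n\}$ and $\lambda(I)=\sum_{i\in I}\lambda_i$. Logarithms are natural and $n\ge2$. The letters $c,C$ denote positive absolute constants, while $c_P,C_P$ may depend on the distribution $P$, on $\delta$ and on $q$. All four may change from line to line.

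## 2. Problem formulation

In period $t\in[T]$ the planner sees a utility vector $b_t$ and chooses shares $x_t\ge0$ with $\sum_i x_t^i=1$. Agent $i$ ends with $B_T^i=\sum_t b_t^ix_t^i$. A policy is *online* if $x_t$ is measurable with respect to $\mathcal F_t=\sigma(b_1,\dots,b_t)$. Randomization does not help, because the objectives are concave.

### 2.1. Welfare metric

For $q\in[-\infty,1)$, let $w_q(B)=(\frac1n\sum_i(B^i)^q)^{1/q}$, extended by continuity. Thus $w_0$ is the Nash welfare and $w_{-\infty}(B)=\min_iB^i$ is the egalitarian welfare. Each $w_q$ is at most the arithmetic mean.

Let $\mathsf{OPT}$ be the largest welfare attainable with all arrivals known in advance. Let $\mathcal R_T^*$ be the infimum of $\mathbb E[\mathsf{OPT}-w_q(B_T)]$ over online policies. We study the *regret constants*
$$\mathcal C_{-\infty}(P)=\limsup_{T\to\infty}\mathcal R_T^*,\qquad \mathcal C_q(P)=\limsup_{T\to\infty}T\,\mathcal R_T^*\quad(-\infty<q<1).$$

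### 2.2. Arrival model

The $b_t$ are IID with a known law $P$, which gives probability $p_\ell>0$ to the type $\beta_\ell\in[0,1]^n$, $\ell\in[L]$. We assume that every type is valued by some agent and that every agent values some type. The vector of type counts after $t$ periods is $N_t$.

We call $P$ *approval* if all utilities lie in $\{0,1\}$, *positive* if they lie in $[1/2,1]$, and *mixed* if they lie in $\{0\}\cup[1/2,1]$. The last class contains the other two.

An *allocation* of a supply $z\in\mathbb R_+^L$ is a matrix $y\ge0$ with $\sum_iy_\ell^i=z_\ell$. It is *leximin* if it maximizes the smallest utility, then the second smallest, and so on.

**Definition 1.** $P$ is *$\delta$-thick* if the following holds for all $z$ in some neighborhood of $p$: whenever a leximin allocation of $z$ divides type $\ell$ among $k\ge2$ agents, $p_\ell\ge k\delta$. We set $D=1/(n\delta)$.

If each type is valued by at most $k$ agents, then $P$ is $(\min_\ell p_\ell/k)$-thick. In particular, every $P$ is $\delta$-thick for some $\delta>0$.

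### 2.3. Transfers along a tree

Consider a bipartite tree of types and agents, with positive *prices* satisfying $\pi_\ell=\lambda_i\beta_\ell^i$ on its edges. Let $V(\ell,i)$ be the set of agents on the side of $i$ when the edge $(\ell,i)$ is removed. Given desired utility changes $\Delta$ with $\sum_i\lambda_i\Delta_i=0$, define the *transfer*
$$f_\ell^i=\frac1{\pi_\ell}\sum_{j\in V(\ell,i)}\lambda_j\Delta_j. \tag{1}$$
Summing over the edges at a vertex gives $\sum_if_\ell^i=0$ and $\sum_\ell\beta_\ell^if_\ell^i=\Delta_i$. Adding $f$ to an allocation therefore preserves the supply and changes the utilities by $\Delta$.

## 3. Tree instances and lower bounds

Let $G$ be a tree on $[n]$ of maximum degree at most three, and let $\delta\le1/(6n)$. The instance has two kinds of types.

- Each edge $ij$ has a type of probability $2\delta$, worth $1$ to $i$ and to $j$.
- Each agent $i$ has a private type of probability $1/n-\delta\deg(i)\ge1/(2n)$, worth $1$ to $i$.

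All other utilities equal $0$ in the approval instance $P_G^0$, and $1/2$ in the positive instance $P_G^{1/2}$.

**Lemma 1.** *Both instances are $\delta$-thick and satisfy $\mathbb E[\mathsf{OPT}]=T/n-o(1/T)$ for every $q$.*

**Theorem 1.** *There are absolute constants $c,\delta_0>0$ such that the following hold for all $n\ge2$, all $0<\delta\le\min\{\delta_0,1/(6n)\}$ and every such tree $G$.*

*(a) $\mathcal C_{-\infty}(P_G^0)\ge cD\log n$.*

*(b) $\mathcal C_{-\infty}(P_G^{1/2})\ge cD\sqrt{\log n}$.*

*(c) $\mathcal C_q(P_G^0)\ge c(1-q)nD^2\log n$ for every $q\in(-\infty,1)$.*

*(d) Some $\delta$-thick $P$ with $2n-1$ types and utilities in $\{0,1/2,1\}$ has $\mathcal C_{-\infty}(P)\ge c\,2^{n/2}D$.*

*The bounds also hold with $\liminf$ in place of $\limsup$.*

The proof evaluates the final utilities with random weights $\mu$ that favor agents who were unlucky near the end. An online planner sees only the conditional expectations of these weights. We cut the tree into smaller and smaller pieces, and at each cut we shift weight toward the unluckier side. Each shift is revealed so late that few resources can still cross the cut.

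**Proposition 1.** *Under the assumptions of Theorem 1, let $T\ge\delta^{-2}$. In each case below there is an $\mathcal F_T$-measurable $\mu\ge0$ with $\sum_i\mu_i=n$ such that every online policy satisfies*
$$\mathbb E[\mu\cdot B_T]\le T-c_1a\,nD\log n, \tag{2}$$
*where $c_1>0$ is an absolute constant.*

*(i) The instance is $P_G^0$ and $a=1$.*

*(ii) The instance is $P_G^0$ or $P_G^{1/2}$, and $0<a\le1/(17\sqrt{\log n})$. In this case we also have $|\mu_i-1|\le2a\log n$ and $\mathbb E(\mu_i-1)^2\le2a^2\log n$.*

With positive utilities, a planner could exploit any two weights whose ratio exceeds two. The $\log n$ shifts must then be of size $1/\sqrt{\log n}$, which explains the difference between parts (a) and (b).

Proposition 1 holds at finite horizons, so it also applies when $P$ varies with $T$.

**Corollary 1.** *Fix $\gamma\in(0,1/2)$ and let $\delta=T^{-1/2+\gamma}$. Let the types $(1,0)$, $(0,1)$, $(1,1)$ have probabilities $\frac12-\delta$, $\frac12-\delta$, $2\delta$. For all large $T$, every online policy has egalitarian regret at least $cT^{1/2-\gamma}$.*

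In the May 2022 version of Balseiro and Xia, the remark after Theorem 2 and the corresponding theorem in the appendix assert bounded regret in this regime. Their argument applies the bound $\min_\ell p_\ell=\Omega(T^{-1/2+\gamma})$ in late epochs with the remaining time in place of $T$, which the assumption does not permit. Their Theorem 2, for fixed $P$, is unaffected.

## 4. A policy that attains the logarithmic lower bounds

Our policy is called **Tracking with Dyadic Rebalancing** ($\mathsf{TDR}$). Throughout this section $P$ is mixed and $\delta$-thick. The policy aims at a fixed selection of hindsight allocations.

**Lemma 2.** *There are a Lipschitz map $Y$ and a finite set $\Phi$ of nonzero linear functionals, including the coordinates, with the following properties. For each $z\ge0$, $Y(z)$ is a leximin allocation of $z$; denote its utilities by $U(z)$. Call a connected component of $\{z>0:\varphi(z)\ne0\ \forall\varphi\in\Phi\}$ a chamber.*

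*(i) If $Y_\ell^i(z)>0$, then $\beta_\ell^i>0$, and $U^j(z)\ge U^i(z)$ for every $j$ with $\beta_\ell^j>0$.*

*(ii) On a chamber, $Y$ is linear and its support is a fixed forest. Each tree has prices as in Section 2.3. If $A$ is its set of agents, they all have utility $\sum_\ell\pi_\ell z_\ell/\lambda(A)$, the sum being over its types. The difference between the utilities of two trees belongs to $\Phi$.*

*(iii) If $P$ is approval or positive, the $\lambda_i$ can be taken in $[1,2]$. If $P$ is positive, the forest is a single tree.*

Let $\kappa=\min_\ell p_\ell/n$. The policy has one parameter, a large integer $m\ge4/\kappa$ that does not depend on $T$.

**Tracking.** Let $y_t$ be the cumulative allocation after $t$ periods. Define the forecast $M_t=N_t+(T-t)p$ and the slack $Z(t)=Y(M_t)-y_t$. In each period $t\le T-m$, an arrival of type $\ell$ goes to an agent maximizing $Z_\ell^i(t-1)$.

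Write $M=M_{T-m}$ and $Z=Z(T-m)$. The state is *ready* if

- $\|M-Tp\|_1\le T^{3/4}$ and $|\varphi(M)|\ge T^{1/4}$ for all $\varphi\in\Phi$, and
- $Z_\ell^i\ge\kappa m/4$ for every pair $(\ell,i)$ that has been used.

If the state is not ready, tracking continues to the end.

Suppose it is ready and $T$ is large. Then $M\ge Tp/2$, the point $M/T$ lies in the neighborhood of Definition 1, and $N_T$ is certain to lie in the chamber of $M$. Only edges of that chamber's forest have been used, and every edge of the forest has slack at least $\kappa m/4$.

The policy now treats each tree separately. A type with one neighbor always goes to that neighbor. Fix a tree with agent set $A$, $|A|\ge2$. Let $k_\ell$ be the degree of type $\ell$, and for $i\in A$ put
$$u=U^i(M)/T,\qquad d=u/\delta,\qquad \xi_\ell^i=Y_\ell^i(M)/M_\ell.$$

**Schedule.** Let $\tau_0=\lceil64d\log n/\delta\rceil$, $\tau_j=2^j\tau_0$ and $J_j=\delta\tau_j/2$. Let $H$ be the largest integer with $\tau_0+\dots+\tau_H\le\kappa m/8$. The last $m$ periods consist of an opening epoch, numbered $H+1$, followed by epochs $H,\dots,0$ of lengths $\tau_H,\dots,\tau_0$.

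Let $\tilde N^{(j)}$ be the type counts of epoch $j$ minus their means. The *noise* of that epoch is
$$\eta_i^{(j)}=\sum_\ell\beta_\ell^i\xi_\ell^i\tilde N_\ell^{(j)}.$$
For $I\subseteq A$ we write $\bar\eta_I=\sum_{i\in I}\lambda_i\eta_i/\lambda(I)$.

**Quotas.** In each epoch, every edge of a shared type $\ell$ has a quota $\omega_\ell^i\ge0$. The first $\sum_i\omega_\ell^i$ units of that type are divided in proportion to the quotas, and any further units according to $\xi_\ell$. In epoch $j\le H$,
$$\omega_\ell^i=J_j+f_\ell^{(j),i},$$
where $f^{(j)}$ is a transfer with entries in $[-J_j,J_j]$, computed from the noise of the preceding epoch. In the opening epoch,
$$\omega_\ell^i=Z_\ell^i-\sum_{j\le H}\big[J_j+\xi_\ell^i(p_\ell\tau_j-k_\ell J_j)\big]-\xi_\ell^i\kappa m/8. \tag{3}$$
Thickness gives $k_\ell J_j\le p_\ell\tau_j/2$. Each bracket thus lies in $[0,\tau_j]$, and (3) is nonnegative.

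**Rebalancing rule.** Given $\eta=\eta^{(j+1)}$ and $J=J_j$, we construct a transfer $\hat f$ with entries in $[-J/2,J/2]$. We then use $f^{(j)}=\hat f-\mathbb E\hat f$, the expectation being over the arrivals of epoch $j+1$.

If $P$ is approval or positive, list $A$ in depth-first order. Split the list into two intervals whose sizes differ by at most one, and repeat down to singletons. The resulting intervals, including $A$, are the *blocks*. Let $\operatorname{osc}(I)$ be the largest value of $|\sum_{i\in I'}\lambda_i\eta_i|$ over initial segments $I'$ of $I$, including $I$ itself.

1. Starting from $A$, split a block whenever it has at least two agents and $\operatorname{osc}(I)>J/16$.
2. Let $I(i)$ be the final block containing $i$.
3. Let $\hat f$ be the transfer (1) for $\Delta_i=\bar\eta_{I(i)}-\eta_i$.

The sum of $\lambda_i\Delta_i$ over a final block vanishes, so its sum over any initial segment of $A$ is at most $J/8$ in absolute value. One side of each tree edge is an interval of the list, and $\pi_\ell\ge1/2$. Hence $|\hat f_\ell^i|\le J/2$.

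For other mixed $P$, let $\Gamma=2^{n/2+1}$. Use the transfer for $\Delta_i=\bar\eta_A-\eta_i$ if $\|\eta\|_2\le J/(4\Gamma)$, and $\hat f=0$ otherwise. To check the size of $\hat f$, list the agents on the smaller side of an edge $(\ell,i)$ by distance from $\ell$. The $k$-th has price at most $2^k\pi_\ell$, so their prices total at most $\Gamma\pi_\ell$. Thus $|\hat f_\ell^i|\le\Gamma\|\Delta\|_\infty\le J/2$.

### 4.1. Performance analysis

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all $n\ge2$, $\delta>0$ and every $\delta$-thick $P$.*

*(a) If $P$ is approval, $\mathcal C_{-\infty}(P)\le CD\log n$.*

*(b) If $P$ is positive, $\mathcal C_{-\infty}(P)\le CD\sqrt{\log n}$.*

*(c) If $P$ is approval, $\mathcal C_q(P)\le C(1-q)nD^2\log n$ for every $q\in(-\infty,1)$.*

*(d) If $P$ is mixed, $\mathcal C_{-\infty}(P)\le Cn2^{n/2}D$.*

For part (b), we finish $\mathsf{TDR}$ slightly early and give the last resources to the agents who are furthest behind.

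The analysis controls the error $e=B_T-U(N_T)$. We first show that the unready case is negligible.

**Lemma 3.** *There is a random integer $\bar\tau\in[m,T]$ such that $\mathbb P(\bar\tau>m+s)\le C_P\exp(-c_Ps)$ for all $s\ge0$, $y_{T-\bar\tau}\le Y(N_T)$, and $\|e\|_1\le2\bar\tau$. Moreover, $\limsup_T\mathbb P(\text{not ready})\le C_P\exp(-c_Pm)$.*

In the ready case, the noise of each epoch is treated once, in the next epoch. It leaves the mean-zero *residual*
$$r_i^{(j)}=\eta_i^{(j)}-\bar\eta_A^{(j)}+\sum_\ell\beta_\ell^if_\ell^{(j-1),i},\qquad f^{(-1)}=0.$$
The policy never returns to a residual, so the residuals of different epochs are independent. In the next two statements, expectations are conditional on a ready state, $m$ is large given $P$ and $\delta$, and $T$ is large given $m$.

**Lemma 4.** *If $P$ is approval or positive, then for $0\le j<H$ and $|\theta|\le c/d$,*
$$\log\mathbb E\exp\big(\theta r_i^{(j+1)}\big)\le C\theta^2d^2\exp\big(-cJ_j/(dn)\big).$$

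Only $O(\log n)$ epochs contribute appreciably, which gives the following bounds.

**Proposition 2.** *In a tree with one agent, $e_i=0$. In any other tree, if $P$ is approval or positive,*
$$\mathbb E e_i^2\le Cd^2\log n\quad(i\in A),\qquad \mathbb E\max_{i\in A}|e_i|\le Cd\log n.$$
*For every mixed $P$, $\mathbb E\max_{i\in A}|e_i|\le Cn2^{n/2}d$.*

### 4.2. Degeneracy and the need for tracking

If the fluid problem is degenerate, $p$ may lie on the boundary of several chambers, and the hindsight forest is not known at the start. However, $M$ fluctuates on the scale $\sqrt T$ while $m$ is fixed. With probability tending to one, the forest is therefore known when rebalancing begins. Tracking leaves slack on whichever forest is selected. This step is asymptotic, and we do not claim that the convergence in Theorem 2 is uniform in $P$.

### 4.3. Technical novelty

Several ingredients are borrowed. Tracking is a version of the largest-share rule of Vera and Banerjee (2021). Martingale multipliers for nonanticipativity go back to Rockafellar and Wets (1976). Our weights resemble the Haar-function and Riesz-product tests of discrepancy theory (Roth 1954, Halász 1981), where the rates $\sqrt{\log n}$ and $\log n$ also appear. Hierarchical balancing is used by Bansal and Feldheim (2022), and the depth-first reduction to a line by Padilla et al. (2018). The splitting rule is a Calderón–Zygmund stopping rule.

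The new step in the lower bound is to give each spatial scale its own time window, so that the losses from all scales add. The new step in the upper bound is to use quotas. They make the noise independent of earlier corrections, and so turn the control problem into a sum of independent one-epoch problems.

## 5. Conclusion

We have found, up to absolute constants, the worst-case long-horizon regret in terms of $n$ and $\delta$ for approval utilities under every Hölder mean with $q<1$, and for utilities in $[1/2,1]$ under the egalitarian welfare. Allowing zeros together with two positive utility levels makes the egalitarian constant exponential in $n$.

We leave open whether the upper bounds hold at every finite horizon, and whether the factor $n$ in the exponential case can be removed.

# Appendix

## A. Proofs

### A.1. Proof of Lemma 1

At supply $p$, give each private type to its owner and split each edge type evenly. Every agent receives $1/n$. For $z$ near $p$, a small transfer (1), with all prices equal to one, turns this even split into an allocation with all utilities equal to $\|z\|_1/n$. This allocation is optimal for every $q$, since total utility cannot exceed $\|z\|_1$.

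It follows that a leximin allocation of such a $z$ gives each unit to an agent who values it at $1$. This proves thickness. By Hoeffding's inequality, $N_T/T$ is outside a fixed neighborhood of $p$ with exponentially small probability, which gives the formula for $\mathbb E[\mathsf{OPT}]$. ∎

### A.2. Proof of Proposition 1

We use two facts. First, let $\mu\ge0$ be bounded and $\mathcal F_T$-measurable, and put $\mu(t)=\mathbb E[\mu\mid\mathcal F_t]$. Conditioning the $t$-th term of $B_T$ on $\mathcal F_t$ shows that every online policy satisfies
$$\mathbb E[\mu\cdot B_T]\le\sum_t\mathbb E\max_i\mu_i(t)b_t^i. \tag{4}$$

Second, let $Q$ be a sum of independent mean-zero variables bounded by one in absolute value, with variance $v\ge1$. Then $\mathbb EQ^4\le3v^2+v\le4v^2$, so Hölder's inequality gives $\mathbb E|Q|\ge\sqrt v/2$. Hence $\zeta(Q)=(\operatorname{sign}Q-\mathbb E\operatorname{sign}Q)/2$ satisfies
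$$|\zeta(Q)|\le1,\qquad\mathbb E\zeta(Q)=0,\qquad\mathbb E[\zeta(Q)Q]\ge\sqrt v/4. \tag{5}$$

**Pieces.** A tree with $s\ge2$ vertices and maximum degree at most three has an edge with at least $s/4$ vertices on each side: take the edge from a centroid to its largest branch.

Let $s_k=n(3/4)^{k-1}$, and let $K$ be the largest $k$ with $s_{k+1}\ge\sqrt n$. Then $1\le K\le2\log n$. Start with the single piece $G$. At stage $k\in[K]$, cut every piece of size greater than $s_{k+1}$ at such an edge.

By induction, all pieces after stage $k$ have size in $(s_{k+1}/4,s_{k+1}]$. Fewer than $4n/s_{k+1}$ edges have then been cut. The final pieces have size below $\frac43\sqrt n$, so each agent belongs to at least $\max\{1,\log_4(\frac34\sqrt n)\}$ pieces that are cut. Therefore
$$\sum_{I\text{ cut}}|I|\ge c\,n\log n. \tag{6}$$

**Windows.** Let $\varepsilon\le1/200$ be a positive absolute constant, fixed below, and set $\delta_0=\varepsilon^2/32$. Take consecutive windows $W_1,\dots,W_K$, the last ending at $T$, with
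$$|W_k|=\lceil\varepsilon^2s_k/(n\delta^2)\rceil\le2\varepsilon^2s_k/(n\delta^2).$$
Their total length is at most $8\varepsilon^2/\delta^2\le T$.

Let $X_t$ be the utility vector obtained from the even split of arrival $t$ described in A.1. Its coordinates sum to one and have mean $1/n$. If $I$ is cut into $I'$ and $I''$ at stage $k$, put
$$h_I=\frac{|I''|}{|I|}\mathbf 1_{I'}-\frac{|I'|}{|I|}\mathbf 1_{I''},\qquad Q_I=\sum_{t\in W_k}h_I\cdot X_t.$$
The coordinates of $h_I$ sum to zero, and on $I$ their absolute values lie in $[1/4,3/4]$. Thus $\mathbb EQ_I=0$. Counting only private arrivals, and using $\sqrt n\le|I|\le s_k$,
$$\operatorname{Var}Q_I\ge\frac{|W_k||I|}{32n}\ge\frac{\varepsilon^2|I|^2D^2}{32}\ge\frac{\varepsilon^2}{32\delta}\ge1.$$
By (5), $\mathbb E[\zeta(Q_I)Q_I]\ge\varepsilon|I|D/24$.

**Weights.** Set $\mu^{(0)}=\mathbf 1$ and
$$\mu^{(k)}=\mu^{(k-1)}-a\sum_{I\text{ cut at stage }k}\alpha_I\,\zeta(Q_I)\,h_I,\qquad\mu=\mu^{(K)}.$$
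Here $\mu^{(k-1)}$ has a common value $\mu_I$ on $I$. We take $\alpha_I=\mu_I$ in case (i), and $\alpha_I=\mu_I\mathbf 1\{|\mu_I-1|\le1/6\}$ in case (ii). In both cases $\mu^{(k)}$ is a nonnegative martingale whose coordinates sum to $n$, and $0\le\alpha_I\le\mu_I$.

In case (i), $\mathbb E\alpha_I=1$. In case (ii), each increment of a coordinate is at most $a$ in absolute value. Hence $|\mu_i^{(k)}-1|\le\min\{1/3,Ka\}$ and $\mathbb E(\mu_i^{(k)}-1)^2\le Ka^2$, which gives the additional claims in (ii). Chebyshev's inequality gives $\mathbb P(|\mu_I-1|>1/6)\le36Ka^2\le1/4$. So $\mathbb E\alpha_I\ge1/2$ in both cases.

In case (ii), any two coordinates of $\mu(t)$ are within a factor two, so utilities of $1/2$ do not raise the maximum in (4). In both cases, then,
$$\max_i\mu_i(t)b_t^i=\mu(t)\cdot X_t+\frac12\sum_{ij\in G}|\mu_i(t)-\mu_j(t)|\,\mathbf 1\{b_t\text{ is the type of }ij\}. \tag{7}$$

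**The first term of (7).** Before $W_1$ we have $\mu(t)=\mathbf 1$. For $t\in W_k$ we have $\mu(t)=\mathbb E[\mu^{(k)}\mid\mathcal F_t]$, and $\mu^{(k-1)}$ is independent of the arrivals in $W_k$. Using (6),
$$\sum_t\mathbb E[\mu(t)\cdot X_t]=T-a\sum_{I\text{ cut}}\mathbb E\alpha_I\;\mathbb E[\zeta(Q_I)Q_I]\le T-c\,\varepsilon a\,nD\log n,$$
where $c$ does not depend on $\varepsilon$.

**The second term of (7).** An edge contributes nothing before the stage $k_0$ at which it is cut. For $t\in W_k$ with $k\ge k_0$,
$$|\mu_i(t)-\mu_j(t)|\le a\sum_{k'=k_0}^k\big(\mu_i^{(k'-1)}+\mu_j^{(k'-1)}\big).$$
The right side is determined before $W_k$ and has mean $2a(k-k_0+1)$. Summed over edges, these means are at most
$$2a\sum_{k'\le k}4n/s_{k'+1}\le43\,an/s_k.$$
Window $k$ therefore contributes at most $\delta|W_k|\cdot43an/s_k\le86\varepsilon^2a\,nD$ in expectation. All windows together contribute at most $172\varepsilon^2a\,nD\log n$.

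Choosing $\varepsilon$ small and applying (4) proves (2). ∎

### A.3. Proof of Theorem 1

**Parts (a) and (b).** We have $\min_iB_T^i\le\mu\cdot B_T/n$. Apply Lemma 1 and Proposition 1, with $a=1$ and $a=1/(17\sqrt{\log n})$ respectively.

**Part (c).** Let $q'=q/(q-1)$, so that $1-q'=1/(1-q)$. The reverse Hölder inequality, or the AM–GM inequality if $q=0$, gives $w_q(B)w_{q'}(\mu)\le\mu\cdot B/n$. Since $w_q(B_T)\le T/n$ and $w_{q'}(\mu)\le1$,
$$w_q(B_T)\le\frac{\mu\cdot B_T}n+\frac Tn\big(1-w_{q'}(\mu)\big).$$
Use Proposition 1(ii) with $a=c_1(1-q)nD/(4T)$, which is admissible for large $T$. Then $\mu\to\mathbf 1$ uniformly, and the coordinates of $\mu$ average to one. Taylor expansion gives
$$1-w_{q'}(\mu)=\frac{1+o(1)}{2(1-q)n}\sum_i(\mu_i-1)^2.$$
For large $T$ it follows that
$$\mathbb Ew_q(B_T)\le\frac Tn-c_1aD\log n+\frac{2Ta^2\log n}{(1-q)n}=\frac Tn-\frac{c_1^2(1-q)nD^2\log n}{8T}.$$
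Lemma 1 completes the argument.

**Part (d).** Place the agents on a path and set $\lambda_i=2^{-\min\{i-1,\,n-i\}}$, so that $\lambda([n])\le4$. The edge $\{i,i+1\}$ has a type of probability $2\delta$ and price $\pi_i=\min\{\lambda_i,\lambda_{i+1}\}$. It is worth $\pi_i/\lambda_j\in\{1/2,1\}$ to each endpoint $j$, and zero to the other agents. Each agent $i$ also has a private type of price $\lambda_i$, worth $1$ to $i$ and zero to the others.

Choose the private probabilities so that the even split gives every agent the same expected utility $u$. The two values of an edge type sum to at least $3/2$, so $u\ge1/n-\delta/2$. Each private probability is thus at least $u-2\delta\ge1/(2n)$. The instance is $\delta$-thick, because each edge type is valued by two agents and each private type by one.

When $N_T/T$ is near $p$, a transfer (1) equalizes the utilities of the even split while preserving their $\lambda$-weighted average. Hence $\mathbb E[\mathsf{OPT}]\ge Tu-o(1)$.

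Let $k=\lfloor n/2\rfloor$ and $I=[k]$. Note that $\pi_k\le2^{1-n/2}$. Put
$$h=\frac{\lambda(I^c)\mathbf 1_I-\lambda(I)\mathbf 1_{I^c}}{\lambda([n])}.$$
Then $\sum_i\lambda_ih_i=0$, $h_1\ge1/4$ and $h_k-h_{k+1}=1$. Let $W$ consist of the last $\lceil\varepsilon^22^n/(n\delta^2)\rceil$ periods. With $X_t$ again the utility vector of the even split, set
$$Q=\sum_{t\in W}\sum_i\lambda_ih_iX_t^i,\qquad\mu_i=\lambda_i\big(1-\zeta(Q)h_i\big).$$
The summands of $Q$ over $t$ have mean zero and are bounded by one. Agent 1's private type gives
$$\operatorname{Var}Q\ge|W|/(32n)\ge\varepsilon^22^nD^2/32\ge1.$$

We have $\max_i\mu_i(t)b_t^i=\mu(t)\cdot X_t$ unless $t\in W$ and the type of $\{k,k+1\}$ arrives. In that case the excess is at most $\pi_k/2$. By (4) and (5),
$$\mathbb E[\mu\cdot B_T]\le Tu\,\lambda([n])-\mathbb E[\zeta(Q)Q]+\delta\pi_k|W|\le Tu\,\lambda([n])-\Big(\frac\varepsilon{24}-4\varepsilon^2\Big)2^{n/2}D.$$
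The coefficient is positive because $\varepsilon\le1/200$. Since $\mu\ge0$ and $\sum_i\mu_i=\lambda([n])\le4$, we obtain $\mathbb E\min_iB_T^i\le Tu-c\,2^{n/2}D$. ∎

### A.4. Proof of Corollary 1

This is the instance $P_G^0$ with $n=2$, and $T\ge\delta^{-2}$. For large $T$, Proposition 1(i) gives $\mathbb E\min_iB_T^i\le T/2-c/\delta$. The hindsight optimum equals $T/2$ unless one private type makes up more than half of the arrivals. By Hoeffding's inequality this has probability at most $2\exp(-2\delta^2T)=2\exp(-2T^{2\gamma})$. ∎

### A.5. Proof of Lemma 2

Consider the polyhedron of pairs $(v,y)$ in which $y$ is an allocation of $z$ and, for each $k\in[n]$, $v_k$ is at most the total utility of every set of $k$ agents. Let $Y(z)$ be the $y$-part of its lexicographically largest point, with $v_1,\dots,v_n$ listed first. At that point $v_k$ is the sum of the $k$ smallest utilities, so $Y(z)$ is leximin. The point is a vertex, so $Y(z)$ is given by one of finitely many linear maps of $z$.

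The edge directions of these polyhedra belong to a finite set that does not depend on $z$. Choose a linear objective whose sign on each such direction is that of the direction's first nonzero coordinate. For every $z$, the lexicographic maximum is the unique optimum of this objective.

Theorem 10.5 of Schrijver (1998) concerns two linear programs with the same matrix and objective and with finite optima. It states that each optimal solution of one lies within a matrix-dependent constant, times the distance between the right-hand sides, of an optimal solution of the other. Hence $Y$ is Lipschitz.

*(i)* A resource held by an agent who does not value it could be given to one who does. A small amount held by an agent could be given to a strictly poorer agent who values it. Either change would improve the leximin objective.

*(ii)* Suppose the support of $Y(z)$ contains a cycle. Shift resources around it so that the supply and all utilities but one are unchanged. Small shifts of both signs are feasible. One sign either raises the remaining utility, or preserves it and increases $y$ lexicographically. Both are impossible, so the support is a forest.

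Prices can be defined along each tree, and its agents have equal utilities by (i). The identity $\sum_{i\in A}\lambda_iU^i(z)=\sum_\ell\pi_\ell z_\ell$ gives the formula.

Let $\Phi$ consist of the nonzero functionals among the following: the coordinates of $z$, the entries of the linear maps above, differences of corresponding entries of two maps, and differences between two agents' utilities under one map. On a chamber, distinct maps disagree at every point, so by continuity $Y$ equals one of them throughout. Its support is then constant.

For $z>0$ all utilities are positive, so each tree contains a type. The utilities of two trees depend on disjoint nonempty sets of coordinates. Their difference is therefore nonzero and belongs to $\Phi$.

*(iii)* For approval utilities take $\lambda_i=1$. For positive utilities, (i) makes all utilities equal, so by (ii) there is one tree. Suppose $\lambda_j>2\lambda_i$. Move a small amount $x$ of a resource from $i$ to $j$. Agent $i$ loses at most $x$ and agent $j$ gains at least $x/2$. A transfer (1) now takes $x/2$ from $j$ and gives $x\lambda_j/(2\lambda_i)>x$ to $i$. This is a Pareto improvement, which is impossible. ∎

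### A.6. Proof of Lemma 3

Let $\Lambda$ satisfy $\|Y(z)-Y(z')\|_\infty\le\Lambda\|z-z'\|_1$. Put $\nu_\tau=\|N_T-M_{T-\tau}\|_1$, the deviation of the last $\tau$ arrivals from their mean. Let $\tau^*$ be the largest $\tau\le T$ with $\Lambda\nu_\tau>\kappa\tau/4$, or zero if there is none. Hoeffding's inequality and a union bound give $\mathbb P(\tau^*\ge s)\le C_P\exp(-c_Ps)$. Set $\bar\tau=\max\{m,\tau^*\}$.

Suppose tracking uses the pair $(\ell,i)$ in period $t=T-\tau+1$. Just before that period, the slacks of type $\ell$ sum to $\tau p_\ell$. Hence
$$(y_t)_\ell^i\le Y_\ell^i(M_{T-\tau})-\kappa\tau+1. \tag{8}$$
If $\tau>\bar\tau$, the right side is at most $Y_\ell^i(N_T)-\frac34\kappa\tau+1\le Y_\ell^i(N_T)$. Applying this to the last use of each pair up to time $T-\bar\tau$ gives $y_{T-\bar\tau}\le Y(N_T)$. Both $y_T$ and $Y(N_T)$ exceed $y_{T-\bar\tau}$ by a total of $\bar\tau$ units, so $\|e\|_1\le2\bar\tau$.

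If $\tau^*<m$, apply (8) to the last use of a pair up to time $T-m$. Then $\tau>m$ and
$$Z_\ell^i\ge\kappa\tau-1-\Lambda(\nu_\tau+\nu_m)\ge\kappa\tau/2-1\ge\kappa m/4.$$
The second readiness condition therefore fails with probability at most $C_P\exp(-c_Pm)$.

For the first condition, Chebyshev's inequality handles $\|M-Tp\|_1$. If $\varphi\in\Phi$ has all coefficients equal, then $\varphi(M)$ is a fixed nonzero multiple of $T$. Otherwise $\varphi(M)$ is a constant plus a sum of $T-m$ nondegenerate IID variables, and the central limit theorem gives $\mathbb P(|\varphi(M)|<T^{1/4})\to0$. ∎

### A.7. Proof of Lemma 4

We first record two bounds that hold for every mixed $P$:
$$\sum_\ell p_\ell\beta_\ell^i\xi_\ell^i\le2u,\qquad d\ge1/4. \tag{9}$$
The first follows from $p\le2M/T$. For the second, take a shared type $\ell$. Its holders have total utility $k_\ell Tu\ge M_\ell/2\ge Tp_\ell/4\ge Tk_\ell\delta/4$.

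Write $J=J_j$ and $\eta=\eta^{(j+1)}$, which is the noise of $4J/\delta$ periods. For a block $I$, one period contributes to $\sum_{i\in I}\lambda_i\eta_i$ the centered version of a variable in $[0,2]$ with mean at most $4u|I|$. Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_{i\in I}\lambda_i\eta_i\Big|>x\Big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{dJ|I|},\,x\Big\}\Big). \tag{10}$$

**Oscillation of a block.** Let $|I|=s$. At depth $k$ below $I$ there are at most $2^k$ blocks, each of size at most $2s2^{-k}$. Only depths with $2^k<2s$ occur. An initial segment of $I$ is a disjoint union of at most one block of each depth.

Apply (10) at depth $k$ with $x_k=2^{-k/4}J/128$, and note that $\sum_kx_k<J/16$. Because $2^k<2s$ and $d\ge1/4$, both terms of the minimum are at least $c\,2^{k/2}J/(ds)$. Therefore
$$\mathbb P\big(\operatorname{osc}(I)>J/16\big)\le\min\Big\{1,\sum_{k\ge0}2^{k+1}\exp\Big(-\frac{c\,2^{k/2}J}{ds}\Big)\Big\}\le C\exp\Big(-\frac{cJ}{ds}\Big). \tag{11}$$

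**The average over a final block.** Let $E$ be the event that $A$ is split, and let $x\ge d$. Suppose that $E$ occurs and $|\bar\eta_{I(i)}|>x$. There are two possibilities.

- If $\operatorname{osc}(I(i))>J/16$, then $I(i)=\{i\}$ and $\lambda_i|\eta_i|>\max\{x,J/16\}$. By (9) and (10), this has probability at most $2\exp(-cx/d)$.
- Otherwise $x<J/(16|I(i)|)$. The parent of $I(i)$ is at most three times as large, so it has size below $J/x$, and its oscillation exceeds $J/16$. The sizes of successive blocks containing $i$ shrink by a factor of at least $3/2$. By (11), this case has probability at most $\sum_{k\ge0}C\exp(-c(3/2)^kx/d)\le C\exp(-cx/d)$.

It follows that $\mathbb E\exp(c|\bar\eta_{I(i)}|\mathbf 1_E/d)\le C$. The same bound holds for $\bar\eta_A$ by convexity, since $\bar\eta_A$ is the $\lambda$-weighted average of the $\bar\eta_{I(i)}$.

**The residual.** Put $\hat r=\bar\eta_{I(i)}-\bar\eta_A$, so that $r_i^{(j+1)}=\hat r-\mathbb E\hat r$. The variable $\hat r$ vanishes outside $E$ and satisfies $\mathbb E\exp(c|\hat r|/d)\le C$. For $|\theta|\le c/d$, with a smaller $c$,
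$$\log\mathbb E\exp\big(\theta(\hat r-\mathbb E\hat r)\big)\le\mathbb E\big[\exp(\theta\hat r)-1-\theta\hat r\big]\le\theta^2\,\mathbb E\big[\hat r^2\exp|\theta\hat r|\big]\le C\theta^2d^2\,\mathbb P(E)^{1/2}.$$
The last step is the Cauchy–Schwarz inequality. Apply (11) with $I=A$. ∎

### A.8. Proof of Proposition 2

An agent alone in a tree receives all resources of that tree's types and no others, so its error is zero. Now let $|A|\ge2$.

**Decomposition of the error.** Suppose that $N$ units of a shared type $\ell$ arrive in an epoch whose quotas total $\Omega$. If $N\ge\Omega$, agent $i$ receives $\omega_\ell^i+\xi_\ell^i(N-\Omega)$. In general, the amounts received differ from this expression by at most $2(\Omega-N)_+$ in $\ell_1$ norm.

In epoch $j\le H$ we have $\Omega=k_\ell J_j$. In the opening epoch, (3) gives $\Omega=\mathbb EN-\kappa m/8$. Summed over the epochs, the expressions equal
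$$Z_\ell^i+\xi_\ell^i\sum_{j\le H+1}\tilde N_\ell^{(j)}+\sum_{j\le H}f_\ell^{(j),i}.$$
This formula is exact for unshared types, whose transfers vanish. By Lemma 2(ii), $U^i(N_T)=U^i(M)+\sum_j\bar\eta_A^{(j)}$. Hence
$$\Big|e_i-\sum_{j=0}^{H+1}r_i^{(j)}\Big|\le S,$$
where $S$ is the sum of $2(\Omega-N)_+$ over the epochs and the shared types of the tree.

**Negligible terms.** In epoch $j\le H$ we have $\Omega\le\mathbb EN/2$ and $\mathbb EN\ge4J_j$. The Chernoff bound $\mathbb P(N<\mathbb EN/2)\le\exp(-\mathbb EN/8)$ shows that $2(\Omega-N)_+$ has $L^2$ norm at most $C\exp(-J_j/8)$. A tree has fewer than $n$ shared types, and $J_j\ge2^j\cdot8\log n$ by (9). These terms of $S$ therefore have total $L^2$ norm at most $C$.

In the opening epoch, a quota is unfilled with probability at most $C_P\exp(-c_Pm)$, by Hoeffding's inequality. The maximality of $H$ gives $J_H\ge\delta\kappa m/64$. So, except with probability $C_P\exp(-c_Pm)$, the transfer $\hat f$ equalizes the opening noise over all of $A$, under either rule. All quantities involved are at most $C_Pm$. For large $m$, the opening terms of $S$ and $\|r^{(H+1)}\|_\infty$ thus have $L^2$ norm at most one.

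Since $d\ge1/4$, it suffices to prove the stated bounds for $e^\circ=\sum_{j=0}^Hr^{(j)}$.

**Approval and positive utilities.** By (9), $\log\mathbb E\exp(\theta\eta_i^{(0)})\le C\theta^2u\tau_0\le C\theta^2d^2\log n$ for $|\theta|\le1$. Convexity and the Cauchy–Schwarz inequality give the same bound for $r_i^{(0)}$ when $|\theta|\le1/2$.

Since $J_j\ge2^jd$, we have $\sum_j\exp(-cJ_j/(dn))\le C\log n$. The $r^{(j)}$ depend on disjoint sets of arrivals, so Lemma 4 yields
$$\log\mathbb E\exp(\theta e_i^\circ)\le C\theta^2d^2\log n\qquad(|\theta|\le c/d).$$
Letting $\theta\to0$ gives $\mathbb E(e_i^\circ)^2\le Cd^2\log n$. Taking $\theta=c/d$ gives
$$\mathbb E\max_{i\in A}|e_i^\circ|\le\theta^{-1}\big(\log(2n)+C\theta^2d^2\log n\big)\le Cd\log n.$$

**Other mixed utilities.** Let $j<H$, $J=J_j$ and $\eta=\eta^{(j+1)}$. By (9), $\operatorname{Var}\eta_i\le8dJ$ and $dJ\ge1$. Thus $\mathbb E\eta_i^4\le C(dJ)^2$ and $\mathbb E\|\eta\|_2^4\le C(ndJ)^2$. It follows that
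$$\mathbb E\|r^{(j+1)}\|_\infty\le4\,\mathbb E\big[\|\eta\|_2;\ \|\eta\|_2>J/(4\Gamma)\big]\le C\min\Big\{\sqrt{ndJ},\ \frac{\Gamma^3n^2d^2}J\Big\}.$$
The two expressions meet at $J=\Gamma^2nd$. Since the $J_j$ double, the sum over $j$ is at most $C\Gamma nd$. Finally, $\mathbb E\|r^{(0)}\|_\infty\le C\sqrt{nu\tau_0}\le Cd\sqrt{n\log n}$. ∎

### A.9. Proof of Theorem 2

In each part we let $T\to\infty$ and then $m\to\infty$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$\lim_{m\to\infty}\limsup_{T\to\infty}\mathbb E[\bar\tau^2;\ \text{not ready}]=0. \tag{12}$$
In a ready state, both $B_T$ and $U(N_T)$ are within $C_Pm$ of $U(M)$.

**Parts (a) and (d).** Here $\mathsf{OPT}=\min_iU^i(N_T)$, and the loss is always at most $2\bar\tau$. In a ready state, the lowest tree is at least $T^{1/4}$ below all others at $M$. For large $T$, the loss is therefore at most $\max_{i\in A}|e_i|$ over that tree. This tree has $u\le1/n$, so $d\le D$. Proposition 2 and (12) give the claims.

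**Part (b).** By Lemma 2(iii), the forest is a single tree. Some type is then shared, so $\delta\le1/2$ and $nD\ge2$. Let
$$m_1=\lceil nD\sqrt{\log n}\,\rceil\le2nD\sqrt{\log n}.$$
Run $\mathsf{TDR}$ for the horizon $T-m_1$. Let $e$ be its error and $\bar U$ the common hindsight utility at that time. Since $d\le D$, Proposition 2, Lemma 3 and (12) bound the limit of $\mathbb E\|e\|_2^2$ by $CnD^2\log n$.

Put $x=\|e\|_2^2/(2m_1)$, which the planner now knows. If $x>0$, the total deficit below $\bar U-x$ is at most
$$\sum_i(|e_i|-x)_+\le\frac{\|e\|_2^2}{4x}=\frac{m_1}2.$$
If $x=0$, there is no deficit. Every resource is worth at least $1/2$ to every agent, so the last $m_1$ resources can raise all agents to at least $\bar U-x$.

On each chamber, the hindsight value has partial derivatives $\pi_\ell/\lambda([n])\le2/n$. It is continuous and piecewise linear, so $\mathsf{OPT}\le\bar U+2m_1/n$. The regret is at most $\mathbb Ex+2m_1/n$, whose limit is at most $CD\sqrt{\log n}$.

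**Part (c).** Let $g=\nabla w_q$. On the positive orthant,
$$g_i(B)=\frac1n\Big(\frac{w_q(B)}{B^i}\Big)^{1-q},\qquad-\nabla^2w_q=(1-q)\Big[\operatorname{diag}\Big(\frac{g_i}{B^i}\Big)-\frac{gg^\top}{w_q}\Big]. \tag{13}$$
For $z>0$, define the reduced costs
$$\psi_\ell^i(z)=\max_jg_j(U(z))\beta_\ell^j-g_i(U(z))\beta_\ell^i\ge0.$$
By Lemma 2(i) and (13), they vanish on the support of $Y(z)$. Any allocation $y$ of $z$ with utilities $B$ therefore satisfies
$$g(U(z))\cdot\big(U(z)-B\big)=\sum_{\ell,i}y_\ell^i\psi_\ell^i(z)\ge0.$$
By concavity, $Y(z)$ maximizes $w_q$. When $N_T$ and $B_T$ are positive, Taylor's theorem gives
$$\mathsf{OPT}-w_q(B_T)=\sum_{\ell,i}(y_T)_\ell^i\,\psi_\ell^i(N_T)-\tfrac12e^\top\nabla^2w_q(\tilde B)\,e \tag{14}$$
for some $\tilde B$ between $B_T$ and $U(N_T)$.

Suppose first that the state is not ready. The event that $\bar\tau>\sqrt T$ or $N_T\not\ge\frac34Tp$ has probability $o(T^{-2})$, and the loss is at most $T$, so we may disregard it. On the set $\{z\ge Tp/2,\ \|z\|_1=T\}$, all utilities $U^i(z)$ are at least $c_PT$, and $\psi$ is $(C_P/T)$-Lipschitz.

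By Lemma 3, the first $T-\bar\tau$ periods contribute nothing to the sum in (14). Each later period $t$ uses a pair with positive slack, hence a pair in the support of $Y(M_{t-1})$. Since $\|M_{t-1}-N_T\|_1\le2\bar\tau$, that period contributes at most $C_P\bar\tau/T$. Both terms of (14) are thus at most $C_P\bar\tau^2/T$. By (12), the unready case contributes nothing to $\mathcal C_q(P)$.

In a ready state, only edges in the support of $Y(N_T)$ are ever used, so the sum in (14) vanishes. Let $u_i=U^i(M)/T\ge c_P$ and $\mathbf u=(u_i)_i$. Then $\tilde B$ is within $C_Pm$ of $T\mathbf u$. By (13) and Proposition 2, $T$ times the conditional expected loss is at most
$$(1+o(1))\frac{1-q}2\sum_i\frac{g_i(\mathbf u)}{u_i}\,\mathbb Ee_i^2\le\frac{C(1-q)\log n}{\delta^2}\sum_ig_i(\mathbf u)\,u_i.$$
By homogeneity, the last sum equals $w_q(\mathbf u)\le1/n$. Since $1/(n\delta^2)=nD^2$, part (c) follows. ∎
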